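\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\C{\mathcal C}
\def\E{{\bf E}}
\def\D{\mathcal D}
\def\1{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Priors under which every plausible model predicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sequence is generated by an unknown member of an arbitrary class $\C$ of stochastic processes, and the probabilities of each next outcome are to be forecast. Ryabko showed that if this can be done at all, with vanishing expected average Kullback--Leibler divergence, then it can be done by a Bayesian mixture of countably many members of $\C$. A mixture, however, can be right while the models it finds most probable are wrong at every step. We ask whether the prior can be chosen to exclude this, and show that it always can. Every predictable class has a countable prior such that, for each $K$ and whichever member of $\C$ generates the data, all the models whose posterior probability is within a factor $K$ of the largest give asymptotically correct forecasts on average, simultaneously. The prior does not change with time, and nothing is assumed about the speed at which $\C$ can be learned. In particular, exact and approximate two-part MDL predict every predictable class, and the sum in Ryabko's theorem can be replaced by a maximum. The factor $K$ cannot be allowed to grow at any rate fixed in advance.
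\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite set $\X$ are revealed one at a time, and before each of them one has to announce its conditional distribution. All that is known about the law $\mu$ of the sequence is that it lies in a given class $\C$. Call $\C$ predictable if some forecasting rule is asymptotically correct for every $\mu\in\C$. By a theorem of Ryabko \cite{R09}, such a rule can then be found among the mixtures $\sum_kw_k\mu_k$ with $\mu_k\in\C$. This holds for every $\mu\in\C$, although most members of $\C$ may have prior weight zero.

The theorem is about the average of the models, and says nothing about any one of them. Let $\mu_k$, $k\ge0$, be concentrated on the sequence $1^k000\dots$, let $w_k$ be proportional to $(k+1)^{-2}$, and let the data be $111\dots$ (compare \cite[Example~8]{PH05}). The forecasts of the mixture converge to the truth. The most probable model announces at every step that the next symbol is certainly~$0$. Here the remedy is to add one measure to the prior, but an uncountable class cannot be repaired one member at a time. This leads to the question of the present work: \emph{does every predictable class have a prior under which the models that look plausible are themselves good predictors?} A model is counted as plausible if its posterior probability is at least $1/K$ of the largest one. Following \cite{MR94}, the set of these models is called Occam's window.

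The {\bf motivation} is that one seldom computes an infinite mixture. One reports the most probable model, or a model that an imperfect search has found to be nearly the most probable, or an average of a few such models. All these rules are sound if the whole window predicts. It is a familiar concern that models which fit about equally well can give different forecasts \cite{Br01}. The question is whether a class can force this on every prior.

{\bf Prior work.} The proof in \cite{R09} covers the typical words of each length by words on which a single member of $\C$ is large, so it already yields a good two-part code. Later work sharpened the bounds for mixtures \cite{R10,R20}; in particular, a mixture can match the cumulative loss of any predictor up to $O(\log n)$. But a good code need not select good forecasts, as the example shows. For i.i.d.\ data, the model selected by a two-part code was analysed in \cite{BC91}. For dependent data the closest results are those of Poland and Hutter \cite{PH05}. If the true measure has prior weight $w>0$, then the cumulative squared error of the most probable model is $O(1/w)$. This order can be attained, whereas the mixture has error at most $\log(1/w)$. Hutter \cite{H09} proved convergence in total variation, again for a true measure of positive weight, and suggested that uncountable classes might be approached along the lines of \cite{R09}. Prediction with approximate minimizers of description length is studied in \cite{LMTY26}.

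{\bf The results.} We answer the question affirmatively for both criteria of \cite{R09}. For total variation this is a short extension of Hutter's theorem, and every prior that works for the mixture will do. The main result concerns expected average KL divergence, where a new prior has to be built. We bound the average error of the worst model in the window by a fixed power of the average loss of any given predictor. The bound tends to zero however slowly that loss does. This matters because the cumulative loss on a predictable class may be arbitrarily close to linear, as it is for stationary processes \cite{Sh93}. An error bound that is exponential, or even just a power greater than one, in the cumulative loss says nothing about such classes. We obtain as a corollary several new characterizations of predictability, and we show by an example that the width of the window has to be fixed.

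\section{Preliminaries}
Let $|\X|\ge2$, and let $\C$ be a non-empty set of probability measures on $\X^\infty$. For a word $x$ we write $|x|$ for its length, $\mu(x)$ for the probability that the sequence starts with $x$, and $\mu(\cdot|x)$ for the conditional law of the next symbol. The empty word is $\emptyset$. The norm $\|\cdot\|$ is the $\ell_1$ norm on $\X$, and logarithms are natural. The constants in $\lesssim$ and $O(\cdot)$ depend only on $|\X|$. Put
$$
v(\mu,\rho,x):=\sup_{E}|\mu(E|x)-\rho(E|x)|,\qquad
d_n(\mu,\rho):=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})},
$$
where $E$ ranges over all Borel sets.

\begin{definition}
A measure $\rho$ predicts $\mu$ in total variation if $v(\mu,\rho,x_{1..n})\to0$ $\mu$-a.s. It predicts $\mu$ in expected average KL divergence if $d_n(\mu,\rho)=o(n)$.
\end{definition}

The first property holds if \cite{BD62} and only if \cite{KL94} $\mu\ll\rho$. By a \emph{prior on $\C$} we mean countably many distinct measures $\mu_k\in\C$ with positive weights $w_k$ that sum to~1. Given a prior and $K\ge1$, define
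$$
Z(x):=\max_kw_k\mu_k(x),\qquad O_K(x):=\{k:\ w_k\mu_k(x)\ge Z(x)/K\},
$$
$$
e_K(\mu,x):=\max_{k\in O_K(x)}\|\mu_k(\cdot|x)-\mu(\cdot|x)\|,
$$
with $e_K:=2$ if $Z(x)=0$. Thus $O_K(x)$ is the window, and $O_1(x)$ consists of the maximum a posteriori, or two-part MDL, models.

\begin{definition}
The window of a prior predicts $\mu$ on average if, for every $K\ge1$,
$$
\frac1n\sum_{t<n}\E_\mu\,e_K(\mu,x_{1..t})\to0 .
$$
\end{definition}

The error of individual models cannot be measured in KL divergence. If $\C$ consists of two deterministic sequences, then the model preferred a priori has infinite loss on the other one.

\section{Main results}

\begin{theorem}\label{th:1}
Suppose that $\nu=\sum_kw_k\mu_k$ predicts every $\mu\in\C$ in total variation. Then for every $\mu\in\C$ and $K\ge1$ we have $\max_{k\in O_K(x_{1..n})}v(\mu,\mu_k,x_{1..n})\to0$ $\mu$-a.s.
\end{theorem}

By \cite[Theorem 1]{R09}, such a prior exists whenever $\C$ is predictable in total variation. As in \cite{H09}, the point is that only finitely many models remain in competition.

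\begin{proof}
The posterior weights converge $\nu$-a.s.\ to $\pi_k:=w_k\,d\mu_k/d\nu$. Since $\sum_k\pi_k=1$, the convergence is in $\ell_1$. So the window is eventually contained in the finite set $\{k:\pi_k\ge\max_j\pi_j/(2K)\}$. By \cite{BD62}, $v(\mu_k,\nu,x_{1..n})\to0$ $\mu_k$-a.s., and hence $\nu$-a.e.\ on $\{\pi_k>0\}$. Therefore $\max_{k\in O_K(x_{1..n})}v(\mu_k,\nu,x_{1..n})\to0$ $\nu$-a.s. Finally, $\mu\ll\nu$ and $v(\mu,\nu,x_{1..n})\to0$ $\mu$-a.s.
\end{proof}

\begin{theorem}\label{th:2}
For every class $\C$ and every measure $\rho$ there is a prior on $\C$ with the following property. For all $\mu\in\C$, $n\ge1$ and $K\ge1$, writing $\delta:=\min\{1,((d_n(\mu,\rho)+\sqrt n)/n)^{1/2}\}$,
\begin{equation}\label{eq:main}
\frac1n\sum_{t<n}\E_\mu\,e_K(\mu,x_{1..t})\lesssim K\delta^{1/200},\qquad
\frac1n\E_\mu\log\frac{\mu(x_{1..n})}{Z(x_{1..n})}\lesssim\delta .
\end{equation}
In particular, the window predicts on average every $\mu\in\C$ that $\rho$ predicts in expected average KL divergence.
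\end{theorem}

In contrast to Theorem~\ref{th:1}, new models keep entering the window forever. Each of them may be wrong only once and then give way to the next. There is also a second way to fail: a fixed group of models may take turns at being wrong, all losing likelihood so slowly that none is displaced.

The idea of the proof is to treat these two failures separately. Against the first, we define a penalty that is large where much mass is about to enter the window, and minimize it over all ways of adding models. If $\mu$ often visited such places, then adding $\mu$ itself with a random weight would lower the penalty. The weight is drawn from $dy/y^2$, the measure behind the Gumbel-max trick and exponentially perturbed leaders \cite{KV05}; the final prior is deterministic. Against the second failure, we note that a group taking turns is outperformed exponentially by a predictor that knows the group. A covering argument like that of \cite{R09} imitates this predictor with members of $\C$ of very small total weight, and they push the group out of the window. These new models need the same treatment, so the construction proceeds in rounds. Each round is so light that it leaves the heavier groups unchanged.

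\begin{proof}
\noindent{\em Step 0: notation.}
An \emph{atom} is a pair $\alpha=(\mu_\alpha,w_\alpha)\in\C\times(0,\infty)$, and its \emph{score} is $s_\alpha(x):=w_\alpha\mu_\alpha(x)$. A \emph{system} $A$ is a countable family of atoms of finite total weight $W_A$. Write
$$
Z_A:=\max_{\alpha\in A}s_\alpha,\qquad \nu_A:=\sum_{\alpha\in A}s_\alpha,\qquad Q_A:=\Big(\sum_{\alpha\in A}s_\alpha^2\Big)^{1/2}.
$$
It suffices to find a system with $W_A\lesssim1$ that satisfies (\ref{eq:main}). Indeed, keeping only the heaviest copy of each measure and normalizing does not enlarge the window, and decreases $Z$ by at most a constant factor.

A \emph{supermeasure} is a function $X\ge0$ on words with $\sum_aX(xa)\le X(x)$. By Ville's inequality, with $\mu$-probability at least $1-1/n$,
\begin{equation}\label{eq:ville}
X(x_{1..t})\le nX(\emptyset)\mu(x_{1..t})\quad\text{for all }t .
\end{equation}

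We shall look ahead on a time scale $T_t\ge1$, which is either a constant $T$ or $T^*_t:=(t+1)^{2/3}$. Let $\tau_t$ be a random time, independent of the data, that starts at $t$ and stops at each $j\ge t$ it reaches with probability $1/(T_j+1)$. On the scale $T^*$ we have $\E\log(\tau_t+2)\lesssim\log(t+2)$. For a function $g$ on words, let $\bar g(x)$ be the expected sum of $g$ over the extensions of $x$ of length $\tau_{|x|}$. For a bounded sequence $b_t$, let $\bar b_t:=\E b_{\tau_t}$. Conditioning on whether $\tau_t=t$ gives
\begin{equation}\label{eq:rec}
\sum_a\bar g(xa)=\bar g(x)+\frac{\bar g(x)-g(x)}{T_{|x|}},\qquad
\sum_{t<n}\frac{\bar b_t-b_t}{T_t}=\bar b_n-\bar b_0 .
\end{equation}
Call $V\ge0$ \emph{slow} if $V(x)/16\le\sum_aV(xa)\le(1+1/T_{|x|})V(x)$ for all $x$, and put $V(a|x):=V(xa)/\sum_bV(xb)$. Sums of slow functions are slow. If $0\le g\le\nu_A$ and $g(x)\le\sum_ag(xa)$, then $g\le\bar g\le\nu_A$, and $\bar g$ is slow by (\ref{eq:rec}). Finally, with $0/0:=0$, let
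$$
\Psi(A):=\sum_x\frac{\nu_A(x)^2}{(T^*_{|x|})^2Z_A(x)} .
$$
By Minkowski's inequality, $\sqrt\Psi$ is countably subadditive over unions of systems.

\medskip\noindent{\em Step 1: covering a supermeasure.}
Let $\sigma$ be a supermeasure with $\sigma(\emptyset)\le1$, and let $N\ge2$. We claim that there is a finite system $B$ with $W_B+\Psi(B)\lesssim N^6\sigma(\emptyset)$ such that, for every $\mu\in\C$, with $\mu$-probability at least $1-1/N$,
\begin{equation}\label{eq:cover}
\sigma(x_{1..t})\le\max\{Z_B(x_{1..t}),\,e^{-N}\mu(x_{1..t})\}\quad\text{for all }t\le N .
\end{equation}

Put $\eta:=1/(2N(N+1))$. Let $y$ range over the powers of two in $[e^{-N},2/\eta]$; there are $p\lesssim N$ of them. Fix $t\le N$, and call $x\in\X^t$ uncovered if $\sigma(x)>Z_B(x)$. As long as there are $\mu$ and $y$ such that the uncovered words with $y/2<\sigma(x)/\mu(x)\le y$ have $\mu$-probability at least $\eta/p$, add the atom $(\mu,y)$. This covers new words of $\sigma$-mass at least $y\eta/(2p)$. So the procedure stops, having used weight at most $2p\sigma(\emptyset)/\eta$. Since $\mu(\sigma>\mu/\eta)\le\eta$, the inequality in (\ref{eq:cover}) now fails at time $t$ with probability at most $2\eta$. Doing this for all $t\le N$ gives (\ref{eq:cover}), with $W_B\lesssim N^4\sigma(\emptyset)$ and all weights at least $e^{-N}$.

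It remains to control $\Psi$. We show that every finite system $B$ has a finite extension $B'$ with
\begin{equation}\label{eq:tame}
W_{B'}+\Psi(B')\lesssim H^2W_B,\qquad H:=\log(4W_B/\min_{\alpha\in B} w_\alpha).
\end{equation}
For each $\alpha\in B$, independently add atoms $(\mu_\alpha,y)$, where the values $y\in[w_\alpha,4W_B]$ form a Poisson process of intensity $w_\alpha\,dy/y^2$. Let $\nu'$ be the sum of the new scores, so that $\E\nu'\le H\nu_B$. Fix $x$ with $\nu_B(x)>0$. For $z\ge Z_B(x)$, the expected number of new scores above $z$ is at least $\nu_B(x)/z-1/4$. Hence $\E[\nu_B/Z_{B'}]\le\int_0^\infty e^{1/4-r}dr\le2$. Expand $\nu'^2$ into diagonal and off-diagonal terms and apply Mecke's formula \cite[Chapter 4]{LP17}. Since deleting atoms can only decrease $Z_{B'}$,
$$
\E[\nu'^2/Z_{B'}]\le\E\nu'+(\E\nu')^2\,\E[1/Z_{B'}]\le(H+2H^2)\nu_B .
$$
Thus $\E[\nu_{B'}^2/Z_{B'}]\lesssim H^2\nu_B$ at every word. As $\sum_t(T^*_t)^{-2}<\infty$, (\ref{eq:tame}) holds in expectation, and so for some realization. In our case $H\lesssim N$, and the claim follows.

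\medskip\noindent{\em Step 2: profiting from disagreement.}
Say that $X\ge0$ \emph{gains} $g$ if $\sum_aX(xa)\le e^{-g(x)}X(x)$ for all $x$. Then
$$
\hat X(x_{1..t}):=X(x_{1..t})\exp\sum_{j<t}g(x_{1..j})
$$
is a supermeasure. We need two examples. The first is the classical Hellinger supermartingale.

(a) If $V$ and $V'$ are slow, then $\sqrt{VV'}$ gains $\frac18\|V(\cdot|x)-V'(\cdot|x)\|^2-1/T_{|x|}$. The last term can be dropped if both are measures. This follows from $\sum_a\sqrt{p_aq_a}\le1-\frac18\|p-q\|^2$.

(b) Let $G$ be a system, let $V$ and $\theta$ be slow, and let $D,R\ge1$. Assume that $\theta\ge V/R$, that $\theta>0$ wherever $\nu_G>0$, and that $\sum_{\alpha\in G}s_\alpha\1\{s_\alpha\ge\theta\}\le DV$. Put
$$
\psi(s,\theta):=\big((\sqrt s-\sqrt\theta)^+\big)^2,\qquad X:=V-\frac1{2D}\sum_{\alpha\in G}\psi(s_\alpha,\theta).
$$
Let $\Delta(x)$ be the largest value of $\|\mu_\alpha(\cdot|x)-\theta(\cdot|x)\|$ over $\alpha\in G$ with $s_\alpha(x)\ge4\theta(x)>0$, or $0$ if there is no such $\alpha$. Then $V/2\le X\le V$, and
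$$
X\text{ gains }\ \frac{\Delta(x)^2}{1536\,DR}-\frac3{T_{|x|}} .
$$

To see this, fix $x$ with $\theta(x)>0$ and an atom with $s:=s_\alpha(x)>0$. Write $T:=T_{|x|}$, $\theta^+:=\sum_a\theta(xa)$, $q:=\theta(\cdot|x)$ and $r_a:=\mu_\alpha(a|x)/q_a$. Let $\phi(y):=\psi(y,1)$, which is convex and continuously differentiable, and let $y:=s/\theta^+$. Since $\sum_aq_a(r_a-1)=0$,
$$
\sum_a\psi(s_\alpha(xa),\theta(xa))=\psi(s,\theta^+)+\theta^+\sum_aq_a\big[\phi(yr_a)-\phi(y)-y\phi'(y)(r_a-1)\big].
$$
The brackets are non-negative. Also $\psi(s,\theta^+)\ge\psi(s,\theta(x))-s\1\{s\ge\theta(x)\}/T$, because $\theta^+\le(1+1/T)\theta(x)$. If $s\ge4\theta(x)$, then $y\ge2$, and so $y^2\phi''(yr)\ge1/4$ for $1/2<r\le2$. By convexity each bracket is then at least $(r_a-1)^2/(16(1+|r_a-1|))$. By the Cauchy--Schwarz inequality, their $q$-average is at least $\|\mu_\alpha(\cdot|x)-q\|^2/48$. Summing over $\alpha$,
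$$
\sum_aX(xa)\le X(x)+\frac{3V(x)}{2T}-\frac{\theta^+\Delta(x)^2}{96D}.
$$
It remains to use $V\le2X$ and $\theta^+\ge X(x)/(16R)$.

\medskip\noindent{\em Step 3: two penalties.}
Fix $\mu\in\C$ and $\ell\ge1$, and put $y_0:=e^{-\ell}$. Let $A$ be a system with $W_A\lesssim1$, $\Psi(A)<\infty$, and $Z_A>0$ wherever $\mu>0$. For a function $\Phi$ of systems, define
$$
\D\Phi:=\int_{y_0}^1\big[\Phi(A\cup\{(\mu,y)\})-\Phi(A)\big]\frac{dy}{y^2}.
$$
Our penalties are sums over words $x$, and only the terms with $\mu(x)>0$ are affected by the new atom. When working with one such term, we divide all quantities by $\mu(x)$, write $z:=Z_A(x)/\mu(x)$ and $t:=|x|$, and use $\partial$ for the change caused by adding $(\mu,y)$. In particular, $z$ becomes $\max\{z,y\}$. Expectations are over $\tau=\tau_t$ and the continuation of $x$ under $\mu$.

\smallskip{\em The global penalty.} Use the scale $T=T^*_t$, and define
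$$
M_A:=\sum_{\alpha\in A}\Big(s_\alpha-\frac{\nu_A}{(t+1)^4}\Big)^+,\qquad
V_A:=\bar M_A+\frac{\nu_A}{(t+1)^2},
$$
$$
u_A:=\frac{V_A}{V_A+TZ_A},\qquad \Phi_0(A):=\sum_x\frac{V_A(x)\,u_A(x)}{T^*_{|x|}} .
$$
We have $M_A(x)\le\sum_aM_A(xa)$, so $V_A\ge M_A$ and $V_A$ is slow. Since $V_{A\cup B}\le V_A+2\nu_B$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\sqrt{\Phi_0(A\cup B)}\le\sqrt{\Phi_0(A)}+2\sqrt{\Psi(B)} .
\end{equation}
We claim that
\begin{equation}\label{eq:d0}
\D\Phi_0\le O(\ell)+\Phi_0(A)-\frac1{200}\sum_t\E_\mu\big[u_A(x_{1..t})^2;\ Z_A(x_{1..t})\ge y_0\mu(x_{1..t})\big].
\end{equation}

Write $s:=V_A(x)/\mu(x)$ and $u:=u_A(x)$. The term of $\Phi_0$ at $x$ is $P=s^2/(T(s+Tz))$. It decreases in $z$, and its derivative in $s$ lies in $[0,2u/T]$. Put $\lambda_j:=\nu_A(x_{1..j})/\mu(x_{1..j})$. Then
$$
\partial s\le\E\big(y-\lambda_\tau/(\tau+1)^4\big)^++y/(t+1)^2\le2y .
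$$

First let $y\le z$. Then $\partial P\le(2/T)\min\{1,u+2/T\}(\partial s)^+$. The process $\lambda'_j:=\lambda_j+y_0$ is a $\mu$-supermartingale. Hence $\Gamma:=\E\log(\lambda'_t/\lambda'_\tau)\ge0$ and $\E\log^+(\lambda'_\tau/\lambda'_t)\le1$. As $z\le\lambda'_t$, for $z\ge y_0$ we get
$$
\int_{y_0}^{z}\E\Big(y-\frac{\lambda_\tau}{(\tau+1)^4}\Big)^+\frac{dy}{y^2}
\le\E\log^+\frac{2(\tau+1)^4\lambda'_t}{\lambda'_\tau}\le\Gamma+O(\log(t+2)).
$$

Next let $y>z$, and put $u_y:=s/(s+Ty)\le u$. The new value of $P$ is at most $(s+2y)^2/(T(s+Ty))$, so
$$
\partial P\le-(y-z)uu_y+4yu_y/T+4y/T^2 .
$$
For $y<2z$ this is at most $4y(u/T+1/T^2)$. For $y\ge2z$ it is at most $y(20/T^2-u_y^2/4)$.

If $y_0/2\le z\le1/4$, then $[2z,4z]\subset[y_0,1]$ and $u_y\ge u/4$ on this interval. So the negative term contributes at most $-u^2/100$ to the integral. If $z>1/4$, then $u^2\le P/z\le4P$. The positive terms containing $u$ occur only for $z\ge y_0/2$, and they total at most $u^2/200+O(\log^2(t+2)/T^2)$. Altogether,
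$$
\int_{y_0}^1\partial P\,\frac{dy}{y^2}\le\frac{2\Gamma}T+O\Big(\frac{\ell+\log^2(t+2)}{T^2}\Big)+P-\frac{u^2}{200}\1\{z\ge y_0\}.
$$
Multiply by $\mu(x)$ and sum over $x$. Apply (\ref{eq:rec}) to $b_t:=-\E_\mu\log\lambda'_t\in[-\log(W_A+1),\ell]$. It shows that the terms $2\Gamma/T$ sum to $O(\ell)$, which proves (\ref{eq:d0}).

\smallskip{\em The penalty of a band.} Let $h$ and $T$ be powers of two, and use the constant scale $T$. Let $G$ be a set of atoms of $A$ with weights in $(e^{-2h},e^{-h}]$. A new atom joins $G$ exactly when its weight is in this interval. Put $S:=\bar Q_G$, which is slow and at least $Q_G$. With $m:=2T^{1/4}$ and $F:=(S-8Q_G)^+$, define
$$
\Phi_{h,T}(A):=\sum_{|x|<hT}\big[F+(F-mZ_A)^++(Q_G-mZ_A)^+\big](x).
$$
Adding a system $B$ increases $\Phi_{h,T}$ by at most $3hTW_B$. Call $x$ \emph{crowded} if $S(x)>18mZ_A(x)$. Let $c_{h,T}$ be the $\mu$-expected number of $t<hT$ such that $x_{1..t}$ is crowded and $Z_A(x_{1..t})\ge y_0\mu(x_{1..t})$. We claim that
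\begin{equation}\label{eq:d1}
\D\Phi_{h,T}\le22\,hT\,\1\{h\le\ell\}+\Phi_{h,T}(A)-\frac m4\,c_{h,T}.
\end{equation}

Write $q:=Q_G(x)/\mu(x)$, $s:=S(x)/\mu(x)$ and $\zeta:=Q_G(x_{1..\tau})/\mu(x_{1..\tau})$, so that $\E\zeta\le s$. Suppose first that $y\in(e^{-2h},e^{-h}]$. Put $b(q):=y+q-\sqrt{y^2+q^2}\in[0,\min\{y,q\}]$. Then $\partial q=y-b(q)\le\min\{y,y^2/(2q)\}$, and
$$
\xi:=\partial s-\partial q=b(q)-\E b(\zeta)\ge-\min\{\partial q,s\}.
$$
As $\partial(s-8q)=\xi-7\partial q$, we always have $\partial F\le\xi^+$. If $4q\le y\le s/7$, then $s-8q\ge5y$ and $\partial(s-8q)\le-5y$, so that $\partial F\le-5y\le2\xi$. Consequently
$$
\partial F+(\partial F)^+\le2\xi+\frac{y^2}{q}\1\{y<4q\}+2s\1\{y>s/7\}.
$$
The last two terms have integral at most $4+14$ against $dy/y^2$. By (\ref{eq:rec}), applied to $\E_\mu b(Q_G/\mu)\in[0,y]$, we have $\sum_{|x|<hT}\mu(x)\xi\le Ty$. The integral of $Ty$ over the band is $hT$.

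For the other two terms of the penalty, and for every $y$,
\begin{align*}
\partial(F-mz)^+&\le(\partial F)^+-mz\1\{F\ge2mz,\ 2z\le y\le4z\},\\
\partial(q-mz)^+&\le\partial q\cdot\1\{y\le4z,\ \max\{y,q\}>z\}-mz\1\{q\ge2mz,\ 2z\le y\le4z\}.
\end{align*}
In the second line we used $m\ge2$. Its positive term has integral at most $1/2+\log4<2$. All positive contributions vanish if $y$ is outside the band, and the band meets $[y_0,1]$ only if $h\le\ell$. They therefore total at most $(2+18+2)hT\,\1\{h\le\ell\}$.

If $x$ is crowded, then $F\ge2mz$ or $q\ge2mz$. For $y_0\le z\le1/4$ the negative terms then contribute at most $-m/4$. For $z>1/4$ the term of the penalty at $x$ is itself at least $m/4$. This proves (\ref{eq:d1}).

\medskip\noindent{\em Step 4: the construction.}
For each power of two $N\ge2$, take the greedy cover of $N^{-8}\rho$ from Step~1. As in the regularization step of \cite{R09}, add for every word $x$ with $|x|\le N$ an atom $(\mu_x,|\X|^{-3N})$, where $\mu_x\in\C$ and $\mu_x(x)\ge\frac12\sup_{\mu\in\C}\mu(x)$. Then extend the result by (\ref{eq:tame}), obtaining a system with $W+\Psi\lesssim N^{-2}$. Let $A_*$ be the union of these systems. Then $W_{A_*}+\Psi(A_*)+\Phi_0(A_*)\lesssim1$, and
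\begin{equation}\label{eq:reg}
Z_{A_*}(x)\ge e^{-O(|x|+1)}\mu(x)\quad\text{for all $x$ and all }\mu\in\C .
\end{equation}

Let $N_0$ be a sufficiently large power of $2^8$, depending only on $|\X|$, and put $N_i:=N_{i-1}^2$ and $H_i:=N_i^{1/8}$. We add atoms in \emph{epochs} $i=0,1,\dots$. Epoch $0$ has one round. Epoch $i\ge1$ has one round for each power of two $h=H_i/2,H_i,\dots,N_i$, in this order. For $i\ge1$ let
$$
\Phi_i:=N_i^{15/16}\sum_{h,T}\Big(\frac hT\Big)^{1/16}\frac{\Phi_{h,T}}{hT}.
$$
The sum is over powers of two with $H_i\le h\le N_i^2$ and $1\le T\le N_i$. The set $G$ in $\Phi_{h,T}$ consists of the atoms with weight in $(e^{-2h},e^{-h}]$ that were added in epoch $i$ or later.

Number all rounds consecutively by $k=0,1,\dots$, and for a round of epoch $i$ let
$$
J_k(A):=\Phi_0(A)+\dots+\Phi_i(A)+\Big(2-\frac1{k+1}\Big)W_A .
$$
Every round ends with a \emph{minimization}: we pass to a finite extension of the current system whose value of $J_k$ is within $e^{-N_i^3}$ of the infimum over all its finite extensions. Round $0$ starts from $A_*$ and consists of this alone.

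In round $h$ of epoch $i\ge1$, the minimization is preceded by a \emph{covering}. We add the system $B$ that Step~1 gives for $e^{-10h}\sigma$ and $N=N_i$. Here $\sigma$ is the sum of the supermeasures $\hat X$ in the following list, where $T$ and $R$ range over the powers of two in $[1,N_i]$.
\begin{itemize}
\item If $h=H_i/2$, let $A$ be the system at the end of epoch $i-1$. Take $X$ from Step~2(b) with $G=A$, $V=V_A$, $\theta=V_A/R+2\nu_A/(t+1)^4$ and $D=2$. The hypotheses hold because the scores that are at least $\theta$ sum to at most $2M_A$.
\item If $h\ge H_i$, let $G_h$ be the set of atoms of epoch $i$ with weight in $(e^{-2h},e^{-h}]$, and let $S:=\bar Q_{G_h}$ on the scale $T$. Let $\nu_h$ be the sum of the scores of the atoms of epoch $i$ with weight above $e^{-2h}$. Take $X$ from Step~2(b) with $G=G_h$, $V=S$, $\theta=S/R$ and $D=R$. The hypotheses hold because the scores that are at least $\theta$ sum to at most $Q_{G_h}^2/\theta\le RS$. Take also $X=\sqrt{S\nu_h}$ and $X=\sqrt{\nu_{h/2}\nu_h}$ from Step~2(a).
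\end{itemize}

We check by induction that $W$ and $J_k$ stay $O(1)$, and that
\begin{equation}\label{eq:light}
\text{round $h$ adds atoms of total weight at most }e^{-2h}.
\end{equation}
Let $A$ and $A'$ be the systems before and after the round. We have $\sigma(\emptyset)\lesssim\log^2N_i$ and $h\ge N_i^{1/8}/2$, so $W_B+\Psi(B)\le e^{-9h}$. By (\ref{eq:mink}) and the bound on the growth of $\Phi_{h,T}$, we get $J_k(A\cup B)\le J_k(A)+e^{-4h}$. Hence $J_k(A')\le J_k(A)+2e^{-4h}$. The preceding minimization gives $J_{k-1}(A')\ge J_{k-1}(A)-e^{-4h}$. At the start of an epoch the new term $\Phi_i$ is zero at $A$ and non-negative at $A'$. So in every case subtraction yields
$$
\frac{W_{A'}-W_A}{k(k+1)}\le3e^{-4h}.
$$
Since $k\lesssim\log N_i$, this implies (\ref{eq:light}). The increments of $W$ and $J_k$ are summable, which completes the induction.

By (\ref{eq:light}), epoch $i\ge1$ has total weight at most $2e^{-H_i}$, and each of its atoms has weight at most $e^{-H_i}$. Moreover, $G_h$ and $\nu_h$ do not change from the start of round $h$ on. This is what keeps the construction from being circular.

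Let $A_i$ be the system at the end of epoch $i$, and let $\mu\in\C$ and $1\le\ell\le N_i^2$. The last minimization of the epoch gives $\D J_k\ge-e^{\ell-N_i^3}\ge-1$ at $A_i$. Also $\D W=\ell$. Insert (\ref{eq:d0}) and (\ref{eq:d1}). The positive terms coming from $\Phi_1,\dots,\Phi_i$ sum to $O(N_i^{15/16}\ell^{1/16})$. We obtain
\begin{equation}\label{eq:u}
\sum_t\E_\mu\big[u_{A_i}^2;\ Z_{A_i}\ge e^{-\ell}\mu\big]\lesssim\ell+N_i^{15/16}\ell^{1/16}.
\end{equation}
For the bands of epoch $i\ge1$, and $\ell\le N_i$, we also obtain
\begin{equation}\label{eq:c}
c_{h,T}\lesssim hT\,(\ell/h)^{1/16}\,T^{-3/16}.
\end{equation}
The final system is $\bigcup_iA_i$. From now on $Z$ denotes its largest score.

\medskip\noindent{\em Step 5: the window predicts.}
Fix $\mu$, $n$ and $K$. We may assume that $\delta$ is below a small constant and, for the first bound, that $K\le\delta^{-1/200}$. Otherwise (\ref{eq:main}) is trivial or follows from (\ref{eq:reg}). Since $\delta\ge n^{-1/4}$, the number $n$ is large. Put $\ell:=\delta n\ge n^{3/4}$, and choose $i\ge1$ with $N_{i-1}<n\le N_i$.

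The process $\log(\mu/\rho)(x_{1..t})$ is a $\mu$-submartingale, and its positive part at time $n$ has mean at most $d_n(\mu,\rho)+1$. By Doob's inequality it stays below $\ell/2$ up to time $n$, except with probability $O(\delta)$. The cover of $N^{-8}\rho$ with $n\le N<2n$ then shows that, except with probability $O(\delta)$,
\begin{equation}\label{eq:level}
Z_{A_*}(x_{1..t})\ge e^{-\ell}\mu(x_{1..t})\quad\text{for all }t\le n.
\end{equation}
Together with (\ref{eq:reg}), this proves the second bound in (\ref{eq:main}).

Let $\Omega$ be the event on which (\ref{eq:level}) and the following all hold:
\begin{itemize}
\item $\mu(x_{1..n})\ge|\X|^{-n}/n$;
\item (\ref{eq:cover}), for every round of epochs $i$, $i+1$ and $i+2$;
\item (\ref{eq:ville}), for the sum of all scores, for the sum of the scores of the epochs after $i+2$, and for the $O(\log n)$ supermeasures $\hat X$ used below.
\end{itemize}
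Its complement has probability $O(\delta)$, so it suffices to bound the error on $\Omega$. There, at all times $t\le n$, we have $Z\lesssim n\mu$. Each $\hat X$ used below satisfies $\hat X\le e^LZ$ with $L=2\ell$. If it was listed in round $h$, it also satisfies this with $L=10h$, by (\ref{eq:cover}) and (\ref{eq:level}).

We use these inequalities as follows. Suppose that $X$ gains $g-O(1/T_t)$, where $0\le g\le1$, and that $\hat X\le e^LZ$. Let $I$ be any set of times $t<n$ at which $X\ge n^{-3}Z$. Evaluating $\hat X$ at the last time in $I$ gives
\begin{equation}\label{eq:use}
\sum_{t\in I}g(x_{1..t})\lesssim L+\log n+\sum_{t<n}1/T_t .
\end{equation}
The last sum is absent when $X$ is the geometric mean of two measures.

The epochs after $i+2$ have total weight $O(e^{-N_i})$, since $H_{i+3}=N_i$. By (\ref{eq:ville}) and (\ref{eq:level}), their atoms are not in the window before time $n$. We consider the remaining atoms in two parts.

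\smallskip{\em Atoms of $A:=A_{i-1}$.}
Put $\epsilon:=\delta^{1/48}\le1/2$. Let $R$ be the power of two in $[24K\epsilon n^{2/3},48K\epsilon n^{2/3})$, and let $\theta$ and $X$ be the corresponding functions from the first round of epoch $i$. Discard the times with $(t+1)^2<R$ and those with $u_A>\epsilon$. By (\ref{eq:u}), their expected number on $\Omega$ is $O(\sqrt R+n\delta^{1/16}/\epsilon^2)=O(n\epsilon)$.

At the remaining times $V_A\le2\epsilon n^{2/3}Z$ and $\theta\le3V_A/R$, so that $4\theta\le Z/K$. Let $I$ be the set of those remaining times at which $A$ meets the window. For $t\in I$, every atom of $A$ in the window has error at most $\Delta+\|\theta(\cdot|x_{1..t})-\mu(\cdot|x_{1..t})\|$. Also $V_A\ge Z/(2K)$, so both $X$ and $\sqrt{\theta\mu}$ are at least $n^{-3}Z$. Apply (\ref{eq:use}) to $X$ with $L=5H_i\le5n^{1/4}$, and to $\sqrt{\theta\mu}$ with $L=2\ell$. As $\sum_{t<n}1/T^*_t\lesssim n^{1/3}$, we get
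$$
\sum_{t\in I}\Delta^2\lesssim Rn^{1/3}\lesssim K\epsilon n,\qquad
\sum_{t\in I}\|\theta(\cdot|x_{1..t})-\mu(\cdot|x_{1..t})\|^2\lesssim\ell .
$$
By the Cauchy--Schwarz inequality, the atoms of $A$ contribute $O(Kn\delta^{1/96})$ to the cumulative error.

\smallskip{\em Atoms of an epoch $j\in\{i,i+1,i+2\}$.}
On $\Omega$ an atom in the window has weight at least $Z/K\ge e^{-O(n)}$. So it lies in a band $G_h$ with $n^{1/8}\le H_j\le h\lesssim n$. Put $T_\circ:=\delta^{-1/32}$. Call the band \emph{heavy} if $h\le n/T_\circ$, and \emph{light} otherwise. There are $O(\log(1/\delta))$ light bands. For each band, let $T$ be the least power of two with $T\ge\max\{n/h,T_\circ\}$, so that $hT\ge n$. Let $R$ be the power of two in $[72mK,144mK)$, where $m=2T^{1/4}$. Both $T$ and $R$ are at most $N_j$.

Discard the times at which the word is crowded for one of these pairs $(h,T)$. By (\ref{eq:c}), a heavy band accounts for $O(n\delta^{1/16}T^{-1/8})$ such times in expectation. The light bands together account for $O(nT_\circ\delta^{1/16})$. The total is $O(n\delta^{1/32})$.

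Let $I_h$ be the set of remaining times at which $G_h$ meets the window. At these times $S\ge Z/K$ and $4\theta=4S/R\le Z/K$. Thus every atom of $G_h$ in the window forecasts within $\Delta$ of $S(\cdot|x_{1..t})$, where $\Delta$ comes from Step~2(b) with $V=S$, $\theta=S/R$ and $D=R$. Apply (\ref{eq:use}), with $L=10h$ for a heavy band and $L=2\ell$ for a light one. In both cases $L+\log n\lesssim n/T$, so
$$
\sum_{t\in I_h}\Delta^2\lesssim R^2n/T\lesssim K^2nT^{-1/2},\qquad\text{whence}\qquad
\sum_{t\in I_h}\Delta\lesssim KnT^{-1/4}.
$$
Summed over all bands, this is $O(Kn\delta^{1/128}\log(1/\delta))$.

It remains to compare $S(\cdot|x_{1..t})$ with $\mu(\cdot|x_{1..t})$. For a light band, (\ref{eq:use}) applied to $\sqrt{S\mu}$ bounds the sum of the squared distances over $I_h$ by $O(n/T_\circ)$. The light bands therefore contribute $O(nT_\circ^{-1/2}\log(1/\delta))$.

For the heavy bands, let $h_*$ be the largest heavy value of $h$. For $t\in I_h$, use the triangle inequality along the forecasts of
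$$
S,\quad\nu_h,\quad\nu_{2h},\quad\dots,\quad\nu_{h_*},\quad\mu .
$$
At such a time $S$ and all these mixtures are at least $Z/K$, so (\ref{eq:use}) applies to each link. The link from $S$ to $\nu_h$ was listed in round $h$, and its squared distances sum to $O(h)$ over $I_h$. The link from $\nu_{h'/2}$ to $\nu_{h'}$ was listed in round $h'$. Its squared distances sum to $O(h')$ over all the times at which it is used, by whichever band. For the last link the sum is $O(\ell)$. To bound the largest error among the heavy bands at a given time, each link needs to be counted only once. So they contribute at most a constant times
$$
\sum_{h\le h_*}\sqrt{nh}+\sqrt{n\ell}\lesssim nT_\circ^{-1/2}.
$$

Each discarded time costs at most $2$. All the contributions are $O(Kn\delta^{1/200})$, and the theorem follows.
\end{proof}

Given a prior, let $\nu_{\max}$ be the measure with $\nu_{\max}(a|x):=Z(xa)/\sum_bZ(xb)$, defined arbitrarily where $Z(x)=0$. This is the Bayesian formula with each sum over models replaced by a maximum. It is called normalized dynamic MDL in \cite{PH05}.

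\begin{corollary}
For any class $\C$ the following are equivalent.
\begin{itemize}
\item[(i)] Some measure predicts every $\mu\in\C$ in expected average KL divergence.
\item[(ii)] For some prior on $\C$, the window predicts every $\mu\in\C$ on average.
\item[(iii)] For some prior on $\C$, the forecasts of the most probable model have vanishing expected average $\ell_1$ error under every $\mu\in\C$.
\item[(iv)] For some prior on $\C$, the measure $\nu_{\max}$ predicts every $\mu\in\C$ in expected average KL divergence.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{th:2} gives (i)$\Rightarrow$(ii), while (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are immediate.

Assume (iii). Let $\rho_j$ mix the given forecasts with the uniform distribution, giving the latter weight $1/j$, $j\ge2$. The one-step KL divergence is then a bounded, uniformly continuous function of the true and the given forecast. It is at most $-\log(1-1/j)$ when they coincide. So $\limsup d_n(\mu,\rho_j)/n\le-\log(1-1/j)$, and $\sum_{j\ge2}2^{1-j}\rho_j$ satisfies (i).

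Assume (i), and take the prior of Theorem~\ref{th:2}. A model outside $O_K(x)$ has score at most $Z(x)/K$ at $xa$. A model inside has score at most $Z(x)(\mu(a|x)+e_K(\mu,x))$. Hence $\sum_aZ(xa)/Z(x)\le1+|\X|(1/K+e_K(\mu,x))$, and
$$
d_n(\mu,\nu_{\max})\le\E_\mu\log\frac{\mu(x_{1..n})}{Z(x_{1..n})}+|\X|\sum_{t<n}\big(1/K+\E_\mu e_K(\mu,x_{1..t})\big).
$$
Divide by $n$, and let $n\to\infty$ and then $K\to\infty$, to get (iv).
\end{proof}

The stationary processes form a predictable class \cite{BR88}. So the corollary applies to every set of stationary processes, with a prior on that set itself. The last result shows that $K$ has to be fixed.

\begin{proposition}
For every sequence $K_t\to\infty$ there is a class $\C$ of binary processes, predictable in expected average KL divergence, such that for every prior on $\C$ some $\mu\in\C$ has
$$
\limsup_n\frac1n\sum_{t<n}\E_\mu e_{K_t}(\mu,x_{1..t})\ge\frac12 .
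$$
\end{proposition}

\begin{proof}
Cut time into blocks of lengths $L_j\to\infty$, growing so slowly that $3^{L_j}\le K_t$ throughout block $j$ for all large $j$. For $b\in\{0,1\}^\infty$, let $\mu_b$ have independent symbols, which in block $j$ equal $b_j$ with probability $3/4$. The average of $\mu_b$ over uniform $b$ loses at most $\log2$ per block, so it predicts every $\mu_b$.

Fix a prior. The likelihood ratio of any two models changes by a factor of at most $3$ per step. So the model that is most probable at the start of a late block stays in the window throughout the block. If $b$ is uniform, this model has the wrong value of $b_j$ with probability $1/2$, and its error is then $1$ at each step. The claim follows from Fatou's lemma for bounded functions.
\end{proof}

\section{Discussion}
For both criteria of prediction considered, averaging over models can be dispensed with. Whenever a class can be predicted, one countable prior on it makes every nearly most probable model a good predictor. Thus it does not matter how ties are broken, or whether the description length is minimized exactly or only up to a constant. The mixture with the same prior also predicts, by the second bound in (\ref{eq:main}).

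Several questions remain. We have not tried to optimize the exponent in Theorem~\ref{th:2}. We do not know whether the cumulative squared error of the window can be kept within a constant factor of $d_n(\mu,\rho)+\log n$. The theorem allows $K$ to grow as a small power of $n/(d_n(\mu,\rho)+\sqrt n)$, while the example in the proposition fails only at an exponential of $n/d_n(\mu,\rho)$; the true threshold is open. Finally, the prior is obtained by minimizing over all finite extensions within $\C$, so the proof gives no algorithm. It would be useful to have explicit priors with this property for large concrete classes.

\end{document}
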